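# Future-Dependent Off-Policy Evaluation in POMDPs without Invertible Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-dependent value functions allow off-policy evaluation (OPE) in partially observable MDPs (POMDPs) without a cost exponential in the horizon. Existing guarantees require logged histories to be informative about the latent state, through an invertibility or belief coverage condition. We remove this requirement. Suppose that the latent states are covered and that $m$ steps of the evaluation policy reveal the state with strength $\alpha$. We show that a minimax estimator then has error $\tilde O(n^{-\beta})$, for an explicit exponent $\beta$ that stays bounded away from zero as the horizon grows. This exponent is exactly minimax optimal whenever it is below $1/3$. If one observation is revealing and the behavior policy has full support, the same estimator converges at rate $n^{-1/2}$, with optimal joint dependence on coverage, observability and horizon. If only the behavior policy reveals the state, exponentially many samples can be necessary.

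## 1 Introduction

A new decision rule often has to be assessed from records collected under an older one. Under partial observability, the generic tool for this OPE problem is sequential importance sampling [13], whose variance is exponential in the horizon.

Uehara et al. [1] avoid this cost by learning a value function of future observations, with past observations as instruments. Their main theorem [1, Theorem 3] bounds the error by a multiple of
$$\mathrm{IV}_1(\mathcal Q)\cdot \mathrm{Dr}_{\mathcal Q}\cdot n^{-1/2}.$$
The factor $\mathrm{Dr}_{\mathcal Q}$ measures coverage of latent states, which is needed even in MDPs. The factor $\mathrm{IV}_1(\mathcal Q)$ quantifies *invertibility*: a Bellman residual on latent states must remain visible after conditioning on the history. Zhang and Jiang [2] replace the product of these factors by *belief coverage*, which asks for bounded weights on logged histories that reproduce the target state distribution.

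Both conditions restrict the dynamics. Invertibility fails as soon as the state contains a fresh coin flip, however accurate the sensor is. Section 6 gives models with constant latent coverage in which no history weights exist for the stationary data. This paper asks what can be achieved with neither condition. Our contributions are the following.

- **A guarantee with no rank or coverage condition on histories.** Let $\gamma$ be the discount factor and let $C_\mu$ bound the one-step importance ratio. Under latent coverage and $(m,\alpha)$-observability, we obtain a polynomial rate whose exponent does not vanish as $\gamma\to1$ (Theorem 3). No mixing or rank assumption is placed on the transitions.
- **The exact exponent.** With $\theta=(1-\alpha^2)^{1/(2m)}$, the minimax exponent is
$$\frac{\log(1/(\gamma\theta))}{\log(C_\mu/\theta)}$$
whenever this number is at most $1/3$ (Theorems 3 and 5). This range includes the case of long horizons and weak observations.
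- **The parametric rate for one-step observability.** If $m=1$ and the behavior policy has full support, one step of history gives the rate $n^{-1/2}$. For a uniform behavior policy on two actions, the bound is tight up to a universal constant (Theorems 4 and 6).

Two qualifications apply. Observability is stronger than the existence of a single future-dependent value function. We also use Bellman equations from the first steps of the logged episodes, and Theorem 5 shows that data from these steps are indispensable.

### 1.1 Related Literature

**OPE with future proxies.** The closest works are [1, 2]. Our estimator is a small modification of the one in [1], which builds on minimax estimation of conditional moments [12]. Zhang and Jiang [3] treat history-dependent targets with a model-based method and bound their coverage coefficient through belief coverage. Zhu and Lu [4] impose coverage on an abstraction of the belief space, under stability or forgetting assumptions. Jajoo [5] and Luo et al. [6] prove exponential lower bounds for history-dependent behavior policies, and the general upper bound in [6] again assumes history coverage. Like [5, 6], our hard instances use a reset action, but our policies are memoryless.

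**OPE under mixing.** Hu and Wager [7] establish minimax rates whose exponent depends on overlap and on the mixing time. Our exponent has a similar form, with observability in place of mixing. The latent chain of our evaluation policy need not mix at all.

**Observable POMDPs.** One-step observability was introduced in [8]. Golowich, Moitra and Rohatgi [9] showed that it makes the Bayes filter forget its prior exponentially fast. Using such forgetting to justify finite windows is also an established idea [9, 10]. We need a multi-step, half-moment form of forgetting and prove it in Appendix D. Probing the current state through the preceding observation and action, as in Theorems 1 and 4, is an idea found in the online algorithm of Jin et al. [11].

## 2 Preliminaries

**Model setup.** The state space $\mathcal S$ and observation space $\mathcal O$ are standard Borel, and the action space $\mathcal A$ is countable. Under a memoryless policy $\pi$,
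$$O_t\sim\mathbb O(\cdot\mid S_t),\quad A_t\sim\pi(\cdot\mid O_t),\quad R_t=r(S_t,A_t)\in[0,1],\quad S_{t+1}\sim\mathbb T(\cdot\mid S_t,A_t).$$
The behavior policy $\pi^b$ and evaluation policy $\pi^e$ are known. We assume $\pi^e\le C_\mu\pi^b$ for some $C_\mu>1$, and set $\mu(o,a)=\pi^e(a\mid o)/\pi^b(a\mid o)$. Given $\gamma\in(0,1)$ and $S_0\sim\nu$, the estimand is $J=\mathbb E_{\pi^e}\sum_{t\ge0}\gamma^tR_t$.

Let $P$ and $V$ be the latent transition kernel and value function of $\pi^e$, and let $d^e=(1-\gamma)\sum_t\gamma^t\nu P^t$. Let $d^b$ be a stationary law of the latent chain under $\pi^b$.

**Offline data.** Fix a history length $L\ge1$ and a future length $M_F\ge1$. Write
$$H_j=(O_0,A_0,\dots,O_{j-1},A_{j-1}),\qquad F_j=(O_j,A_j,\dots,O_{j+M_F-1}).$$
Each of two datasets contains $n$ independent segments of $L+M_F+1$ steps generated by $\pi^b$. Segments in $\mathcal D_{\rm tra}$ start from $d^b$, and those in $\mathcal D_{\rm ini}$ start from $\nu$. The corresponding expectations are $\mathbb E_{\rm tra}$ and $\mathbb E_{\rm ini}$.

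**Notation.** Put $\mathbb E_j=\mathbb E_{\rm ini}$ for $j<L$ and $\mathbb E_L=\mathbb E_{\rm tra}$. A hat denotes the sample average. For a signed measure $\sigma$, let $\sigma f=\int f\,d\sigma$ and let $\|\sigma\|_1$ be the mass of $|\sigma|$. The letter $c$ denotes positive universal constants that may change between occurrences.

## 3 Identification without Invertibility

We use the notions of [1], extended to the initial segments.

**Definition 1 (Value functions and Bellman residuals).** A *future-dependent value function* is a function $g$ with $\mathbb E_{\pi^b}[g(F_0)\mid S_0=s]=V(s)$ for all $s$. For a bounded function $q$ of the future, set
$$D_j(q)=\mu(O_j,A_j)\{R_j+\gamma q(F_{j+1})\}-q(F_j),$$
$$\mathcal T^Sq(s)=\mathbb E_{\pi^b}[D_0(q)\mid S_0=s],\qquad \mathcal T_jq=\mathbb E_j[D_j(q)\mid H_j].$$
The *Bellman error* of $q$ is $\mathcal E(q)=\max_{0\le j\le L}\mathbb E_j[(\mathcal T_jq)^2]^{1/2}$. We call $q$ *learnable* if $\mathcal E(q)=0$.

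**Lemma 1 (cf. [1]).** Let $q$ be bounded and $\phi=\mathcal T^Sq$. Then $|\phi|\le1+2\|q\|_\infty$, $\ \mathcal T_jq=\mathbb E_j[\phi(S_j)\mid H_j]$, and
$$J-\mathbb E_{\rm ini}\,q(F_0)=\frac{d^e\phi}{1-\gamma}=\nu\phi+\frac{\gamma}{1-\gamma}\,d^eP\phi. \tag{1}$$
Every bounded future-dependent value function is learnable.

Invertibility is used in [1] to deduce $\phi=0$ from $\mathcal E(q)=0$. By (1), it is enough to control $\nu\phi$ and $P\phi$.

**Theorem 1 (Identification).** Suppose:

- (1a) $q$ is bounded and learnable;
- (1b) every bounded $\psi$ with $\mathbb E_{\rm tra}[\psi(S_{L-1})\mid H_{L-1},O_{L-1}]=0$ vanishes $d^b$-almost everywhere;
- (1c) $d^e\ll d^b$, and $\pi^b(a\mid o)>0$ for all $(o,a)$.

Then $J=\mathbb E_{\rm ini}\,q(F_0)$.

Condition (1b) follows from invertibility of histories of length $L-1$. It also holds for every $L$ and every transition kernel when $\mathbb O$ is injective on signed measures, as it is for additive Gaussian noise. Finite samples call for a quantitative form of injectivity.

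**Definition 2 (Observability).** Let $\mathbb O_m(\cdot\mid s)$ be the law of $H_m$ under $\pi^e$ given $S_0=s$. The model is *$(m,\alpha)$-observable* if
$$\|\mathbb O_m\sigma\|_1\ge\alpha\|\sigma\|_1$$
for every finite signed measure $\sigma$ on $\mathcal S$ of total mass zero.

For $m=1$ this is the condition of [8, 9], and it involves only $\mathbb O$. For $m>1$ it permits more states than observations.

**Lemma 2.** Under $(m,\alpha)$-observability with $0<\alpha\le1$, every finite signed measure satisfies $\|\mathbb O_m\sigma\|_1\ge(\alpha/3)\|\sigma\|_1$.

**Example 1 (Tabular setting).** For finite spaces, Definition 2 holds with some $\alpha>0$ exactly when $\mathbb O_m$ has rank $|\mathcal S|$. Lemma 2 and the Hahn–Banach theorem then give a function $u$ with $\mathbb E_{\pi^e}[u(H_m)\mid S_0]=V(S_0)$ and $|u|\le3/(\alpha(1-\gamma))$. Average out the last action and multiply by the first $m-1$ importance ratios. The result is a future-dependent value function with $M_F=m$, bounded by $3C_\mu^{m-1}/(\alpha(1-\gamma))$.

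The tabular analysis in [1] uses one rank condition on futures and another on histories. For one-step futures and a behavior policy with full support, Theorem 1 shows that the second can be deleted.

## 4 Estimation with General Function Approximation

Let $\mathcal Q$ be a class of functions of the future, and let $\Xi_j$ be a class of functions of $H_j$.

> **Algorithm 1: Minimax OPE with initial segments**
>
> 1. Compute
> $$\hat b_V\in\arg\min_{q\in\mathcal Q}\ \max_{0\le j\le L}\ \max_{\xi\in\Xi_j}\ \hat{\mathbb E}_j\big[D_j(q)\,\xi(H_j)-\tfrac12\xi(H_j)^2\big].$$
> 2. Return $\hat J=\hat{\mathbb E}_{\rm ini}\,\hat b_V(F_0)$.

The algorithm does not take $m$, $\alpha$ or a coverage coefficient as input.

**Remark 1 (Comparison with [1]).** Keeping only $j=L$ gives the estimator of [1]. If $\nu=d^b$, stationarity and Jensen's inequality show that $j=L$ attains the maximum defining $\mathcal E(q)$. In that case all our upper bounds hold for their estimator unchanged, with the conditions on function classes needed only at $j=L$.

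**Example 2 (Model classes).** Following [3], suppose the true model belongs to a finite class $\mathbb M$ of models with bounded future-dependent value functions. Put one such function per model into $\mathcal Q$. Put into $\Xi_j$ the residual $\mathcal T_jq$ of each $q\in\mathcal Q$ under each model. Conditions (2a) and (2b) below then hold, with $|\mathcal Q|\le|\mathbb M|$ and $|\Xi_j|\le|\mathbb M|^2$ for every $L$.

## 5 Finite Sample Results

As in [1], we take the classes to be finite and bounded. Choose $B$ such that $1+2\|q\|_\infty\le B$ and $\|\xi\|_\infty\le B$ for all their members. For $\delta\in(0,1)$, set
$$\iota=\log\big(4(L+1)\,|\mathcal Q|\max_j|\Xi_j|/\delta\big).$$

**Accuracy of $\hat b_V$.** The first step is the analogue of [1, Theorem 2].

**Theorem 2 (Bellman error).** Suppose (2a) $\mathcal Q$ contains a learnable function, and (2b) $\mathcal T_j\mathcal Q\subset\Xi_j$ for $0\le j\le L$. Let $\epsilon_n=B\sqrt{C_\mu\iota/n}$. With probability at least $1-\delta$,
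$$\mathcal E(\hat b_V)\le8\epsilon_n,\qquad |\hat J-\mathbb E_{\rm ini}\,\hat b_V(F_0)|\le\epsilon_n.$$

**Accuracy of $\hat J$.** Define the rates of discounting, weight growth and revealing by
$$\lambda_\gamma=\log\frac1\gamma,\qquad\lambda_\mu=\log C_\mu,\qquad\lambda_\alpha=\frac1{2m}\log\frac1{1-\alpha^2},$$
and let
$$\beta_1=\frac{\lambda_\gamma+\lambda_\alpha}{\lambda_\mu+\lambda_\alpha},\qquad
\beta=\min\Big\{\beta_1,\ \frac{\lambda_\gamma+2\lambda_\alpha}{\lambda_\mu+4\lambda_\alpha},\ \frac12\Big\}. \tag{2}$$

**Theorem 3 (Main result).** Suppose (2a), (2b), and:

- (3a) $d^e\le C_S\,d^b$;
- (3b) the model is $(m,\alpha)$-observable, with $0\le\alpha<1$.

With probability at least $1-\delta$,
$$|J-\hat J|\le\frac{c\,B\,C_S}{(1-\gamma)\sqrt{1-\alpha^2}}\left\{L\Big(\frac{C_\mu^2\,\iota}{n}\Big)^{\beta}+e^{-(\lambda_\gamma+\lambda_\alpha)L}\right\}.$$
The last term is at most $n^{-\beta}$ once $L\ge\log n/\log C_\mu$.

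The bound does not involve the number of states. If $\beta_1\le1/3$, then $\beta=\beta_1$. For every discount factor,
$$\beta\ \ge\ \frac{\lambda_\alpha}{\lambda_\mu+2\lambda_\alpha}\ \ge\ \frac{\alpha^2}{2m\log C_\mu+2\alpha^2}.$$

The proof compares the conditional means of the latent residual given the last $j$ steps and given the last $j+1$ steps. The Bellman error controls the second moment of their difference, at a cost $C_\mu^j$. Observability makes its moment of order $1/2$ decay in $j$. Interpolating between these two moments gives (2).

A single observation is independent of the next state given the current state and action. Together with full support, this gives a faster rate.

**Theorem 4 (Parametric rate).** Suppose (2a), (2b), (3a), and:

- (4a) the model is $(1,\alpha)$-observable, with $0<\alpha\le1$;
- (4b) $\pi^b(a\mid o)\ge1/C_A$ for all $(o,a)$.

For any $L\ge1$, with probability at least $1-\delta$,
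$$|J-\hat J|\le\frac{c\,B\,C_SC_A}{\alpha(1-\gamma)}\sqrt{\frac{C_\mu\iota}{n}}.$$

**Remark 2 (Earlier bounds are retained).** The history conditions of [1] and [2] each supply a constant $\Lambda$ with $|d^e\mathcal T^Sq|\le\Lambda\,\mathcal E(q)$ on $\mathcal Q$. It is $\mathrm{IV}_1(\mathcal Q)\mathrm{Dr}_{\mathcal Q}$ in the first case and the $L_2$ norm of a history weight in the second. When such a constant exists, (1) and Theorem 2 also give $|J-\hat J|\le\epsilon_n+8\Lambda\epsilon_n/(1-\gamma)$. Algorithm 1 therefore attains the best of the applicable bounds.

## 6 Lower Bounds

The next results apply to all estimators, including those that know the two candidate models.

**Theorem 5 (Optimality of the exponent).** Fix $\gamma\in(0,1)$, $C_\mu>1$, $m\ge1$, $\alpha\in[0,1)$ and $n\ge1$. Let $\omega=C_\mu/(C_\mu-1)$. There are two finite POMDPs with common policies and the following properties.

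1. Both satisfy (3a) with $C_S=2\omega$, and (3b). For every $L$, both satisfy (2a) and (2b) with common classes, where $M_F=2$, $|\mathcal Q|\le2$, $|\Xi_j|\le4$ and $B\le3\omega/(1-\gamma)$.
2. Their stationary logged processes have the same law.
3. Any estimator given $n$ trajectories from $\nu$, of any length, and unlimited stationary data has error at least
$$\frac{\gamma^{2m}(1-\alpha^2)}{4(1-\gamma)\sqrt{1+\log(2n)/\lambda_\mu}}\ (2n)^{-\beta_1}$$
with probability at least $1/4$ in one of the two models.

The same statement holds with two actions and a behavior policy of full support, if (3b) is replaced by $(m+1,\alpha)$-observability.

Hence $\beta_1$ is the minimax exponent whenever $\beta_1\le1/3$. The theorem and its construction have three further consequences.

First, Theorem 4 fails if (4b) is dropped, and it fails if (4a) is relaxed to two-step observability. Both claims follow by taking $m=1$ and parameters with $\beta_1<1/2$.

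Second, observability under the behavior policy cannot replace (3b). In these models a two-step behavior future discloses the entire state with probability $1/\omega$, even if $\alpha=0$. Yet for $\alpha=0$, $m=1$ and $\gamma\ge1/2$, the error is at least $c(1-\gamma)^{-1/2}$ as long as $2n\le C_\mu^{1/(1-\gamma)}$.

Third, Theorem 3 covers models that the earlier conditions exclude. In either model, the other model's value function $q$ has $\mathcal T_Lq=0$ for every $L$, while $d^e\mathcal T^Sq\ne0$. Thus invertibility fails, and no history weights exist for the stationary data.

**Theorem 6 (Optimality of the parametric bound).** There is a universal constant $c_0$ with the following property. Let $0<\alpha\le1/6$, $C_S\ge8$, $1/(1-\gamma)\ge c_0\log(C_S/\alpha)$ and $N\ge1$. There are two finite POMDPs, with two actions and uniform $\pi^b$, that satisfy the conditions of Theorem 4 with common classes and
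$$M_F=1,\qquad|\mathcal Q|\le2,\qquad|\Xi_j|\le4,\qquad B\le\frac1{\alpha(1-\gamma)}.$$
Any estimator based on independent logged segments with $N$ steps in total has error at least
$$c\min\Big\{\frac1{1-\gamma},\ \frac{C_S}{\alpha^2(1-\gamma)^2\sqrt N}\Big\}$$
with probability at least $1/4$ in one of them.

With $L=1$, $N=6n$ and constant $\delta$, Theorem 4 matches the second expression up to a universal constant.

## 7 Conclusion

Latent coverage and observability under the evaluation policy are enough for future-dependent OPE to avoid exponential dependence on the horizon. Informative histories are not required. Dropping them preserves the parametric rate under one-step observability and full action support, and can otherwise slow the rate to $n^{-\beta_1}$.

Some questions remain. When $\beta_1>1/3$, our upper and lower exponents need not agree. We do not claim that the prefactor in Theorem 3 is optimal. As in [1], we rely on Bellman completeness, and an unstructured class $\Xi_L$ can make $\iota$ grow quickly with $L$.

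## A Proof of Section 3

### A.1 Proof of Lemma 1

Let $\bar q(s)=\mathbb E_{\pi^b}[q(F_0)\mid S_0=s]$ and $r^e(s)=\mathbb E_{\pi^e}[R_0\mid S_0=s]$. One-step importance weighting and the Markov property give
$$\phi=r^e+\gamma P\bar q-\bar q.$$
This proves the bound on $\phi$, and shows that $\phi=0$ when $\bar q=V$. The formula for $\mathcal T_jq$ holds because $D_j(q)$ is independent of $H_j$ given $S_j$. Finally, (1) follows from $d^e=(1-\gamma)\nu+\gamma d^eP$ and $d^er^e=(1-\gamma)J$. ∎

### A.2 Proof of Theorem 1

Let $\phi=\mathcal T^Sq$ and $\psi_a(s)=\int\phi(s')\,\mathbb T(ds'\mid s,a)$. Then
$$|P\phi|\le\sum_a|\psi_a|. \tag{3}$$
The action $A_{j-1}$ depends only on $O_{j-1}$, and $S_j$ depends only on $(S_{j-1},A_{j-1})$. Hence, for $j\ge1$, on the event $A_{j-1}=a$,
$$\mathbb E_{\rm tra}[\phi(S_j)\mid H_j]=\mathbb E_{\rm tra}[\psi_a(S_{j-1})\mid H_{j-1},O_{j-1}]. \tag{4}$$

For $j=L$ the left side is zero. Every action has positive conditional probability, so the right side vanishes almost surely for every $a$. By (1b) and (3), $P\phi=0$ almost everywhere under $d^b$, and hence under $d^e$. Also $\nu\phi=\mathcal T_0q=0$. Now apply (1). ∎

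### A.3 Proof of Lemma 2

Let $t=\sigma(\mathcal S)$, so that $|t|\le\|\mathbb O_m\sigma\|_1$. The measure $\sigma-td^b$ has mass zero. Therefore
$$\|\sigma\|_1\le|t|+\alpha^{-1}\big(\|\mathbb O_m\sigma\|_1+|t|\big)\le\frac3\alpha\|\mathbb O_m\sigma\|_1.\qquad∎$$

## B Proof of Section 5

### B.1 Proof of Theorem 2

Fix $j,q,\xi$. Let $X=\xi(H_j)\{D_j(q)-\xi(H_j)/2\}$ and $\|\xi\|^2=\mathbb E_j\xi^2$. We have $|D_j(q)|\le C_\mu B$. Since $\mathbb E_j[\mu(O_j,A_j)^2\mid H_j]\le C_\mu$, we also have $\mathbb E_j[D_j(q)^2\mid H_j]\le C_\mu B^2$. It follows that
$$|X|\le\tfrac32C_\mu B^2,\qquad\mathbb E_jX^2\le\tfrac94C_\mu B^2\|\xi\|^2.$$
By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, for all $j,q,\xi$,
$$|\hat{\mathbb E}_jX-\mathbb E_jX|\le\sqrt{4.5}\,\epsilon_n\|\xi\|+2\epsilon_n^2\le\tfrac14\|\xi\|^2+6.5\,\epsilon_n^2.$$

If $q$ is learnable, then $\mathbb E_jX=-\|\xi\|^2/2$. So the optimal objective in Algorithm 1 is at most $6.5\epsilon_n^2$. For $q=\hat b_V$ and $\xi=\mathcal T_j\hat b_V\in\Xi_j$, we have $\mathbb E_jX=\|\xi\|^2/2$. Hence
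$$\tfrac14\|\xi\|^2-6.5\epsilon_n^2\le6.5\epsilon_n^2,$$
which gives $\mathcal E(\hat b_V)\le8\epsilon_n$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, every $q\in\mathcal Q$ satisfies $|(\hat{\mathbb E}_{\rm ini}-\mathbb E_{\rm ini})q(F_0)|\le\|q\|_\infty\sqrt{2\iota/n}\le\epsilon_n$. ∎

### B.2 Proof of Theorem 3

We may assume $C_\mu^2\iota\le n$, since $|J-\hat J|\le B/(1-\gamma)$ always holds and $C_S\ge1$. Work on the event of Theorem 2 and regard $\phi=\mathcal T^S\hat b_V$ as fixed. Put
$$\epsilon=8\epsilon_n,\qquad\tau=\frac{C_\mu\epsilon^2}{B^2}=\frac{64C_\mu^2\iota}{n},\qquad\theta_j=(1-\alpha^2)^{\lfloor j/m\rfloor/2}\le\frac{e^{-\lambda_\alpha j}}{\sqrt{1-\alpha^2}}.$$

**First step: change the policy.** Let $\mathbb Q$ and $\mathbb P$ be the laws of the process run under $\pi^e$ from $d^b$ and from $\nu$, respectively. Define
$$f_j(H_j)=\mathbb E_{\rm tra}[\phi(S_j)\mid H_j],\qquad f^\nu_j(H_j)=\mathbb E_{\rm ini}[\phi(S_j)\mid H_j].$$
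On $(S_0,\dots,S_j,H_j)$, changing $\pi^b$ to $\pi^e$ has likelihood ratio $\prod_{t<j}\mu(O_t,A_t)\le C_\mu^j$. This ratio is a function of $H_j$. So $f_j$ and $f_j^\nu$ are also the conditional means under $\mathbb Q$ and $\mathbb P$.

Stationarity and Jensen's inequality give $\mathbb E_{\rm tra}f_j^2\le\mathbb E_{\rm tra}f_L^2\le\epsilon^2$ for $j\le L$. Therefore
$$\mathbb E_{\mathbb Q}f_j^2\le C_\mu^j\epsilon^2\quad(j\le L),\qquad\mathbb E_{\mathbb P}(f_j^\nu)^2\le C_\mu^j\epsilon^2\quad(j<L). \tag{5}$$

**Second step: telescope over window lengths.** Under $\mathbb P$, draw an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Unmarked expectations below refer to this space. On $\{T\ge j\}$, let $W_j$ consist of the last $j$ observation–action pairs before time $T$. Define
$$Y_\infty=f_T^\nu(H_T),\qquad Y_j=\begin{cases}f_j(W_j),&T\ge j,\\ Y_\infty,&T<j,\end{cases}\qquad\Delta_j=Y_{j+1}-Y_j.$$
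All the $Y$'s are bounded by $B$. Since $\mathbb EY_\infty=d^e\phi$ and $|Y_0|\le\epsilon$,
$$|d^e\phi|\le\epsilon+\sum_{j<L}\mathbb E|\Delta_j|+\mathbb E|Y_\infty-Y_L|. \tag{6}$$

The event $\{T\ge j\}$ has probability $\gamma^j$, and conditionally on it $S_{T-j}\sim d^e$. Let $\rho\le C_S$ be the density of $d^e$ with respect to $d^b$. Conditionally on $T\ge j$, the law of $(S_{T-j},W_j)$ therefore has density $\rho(S_0)$ with respect to the $\mathbb Q$-law of $(S_0,H_j)$.

**Third step: bound the second moment.** Let $j<L$. By (5), $\mathbb E[Y_j^2;\,T\ge j]\le C_S\gamma^jC_\mu^j\epsilon^2$. Splitting into $T>j$ and $T=j$ gives
$$\mathbb E[Y_{j+1}^2;\,T\ge j]\le C_S\gamma^{j+1}C_\mu^{j+1}\epsilon^2+(1-\gamma)\gamma^jC_\mu^j\epsilon^2\le C_S\gamma^jC_\mu^{j+1}\epsilon^2.$$
As $\Delta_j=0$ on $\{T<j\}$, we obtain
$$\mathbb E\Delta_j^2\le4B^2C_S\,\gamma^jC_\mu^j\tau. \tag{7}$$

**Fourth step: bound the half moment.** Let
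$$x_j(S_0,H_j)=\mathbb E_{\mathbb Q}[\phi(S_j)\mid S_0,H_j]-f_j(H_j).$$
By the Markov property at time $T-j$, on $\{T\ge j\}$ we have
$$Y_\infty-Y_j=\mathbb E[x_j(S_{T-j},W_j)\mid T,H_T].$$
Apply Jensen's inequality conditionally on $W_j$ and $T\ge j$, and then change the measure to $\mathbb Q$:
$$\begin{aligned}\mathbb E|Y_\infty-Y_j|^{1/2}
&\le\gamma^j\,\mathbb E_{\mathbb Q}\Big[\big(\mathbb E_{\mathbb Q}[\rho(S_0)\mid H_j]\;\mathbb E_{\mathbb Q}[\rho(S_0)|x_j|\mid H_j]\big)^{1/2}\Big]\\
&\le C_S\gamma^j\,\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[|x_j|\mid H_j]^{1/2}\big]\\
&\le C_S\sqrt{2B}\,\gamma^j\theta_j .\end{aligned} \tag{8}$$
The last inequality is Lemma 4. By subadditivity of the square root,
$$\mathbb E|\Delta_j|^{1/2}\le2C_S\sqrt{2B}\,\gamma^j\theta_j. \tag{9}$$

**Fifth step: interpolate.** Boundedness, Hölder's inequality and the Cauchy–Schwarz inequality give, respectively,
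$$\mathbb E|\Delta_j|\le\sqrt{2B}\,\mathbb E|\Delta_j|^{1/2},\qquad
\mathbb E|\Delta_j|\le(\mathbb E|\Delta_j|^{1/2})^{2/3}(\mathbb E\Delta_j^2)^{1/3},\qquad
\mathbb E|\Delta_j|\le(\gamma^j\,\mathbb E\Delta_j^2)^{1/2}.$$
Inserting (7) and (9),
$$\mathbb E|\Delta_j|\le4BC_S\gamma^j\min\big\{\theta_j,\ \theta_j^{2/3}(C_\mu^j\tau)^{1/3},\ (C_\mu^j\tau)^{1/2}\big\}.$$

Let $\kappa=\min\{1-\beta,\,2-4\beta\}\in[0,1]$. The quantity $\theta_j^\kappa(C_\mu^j\tau)^\beta$ is a weighted geometric mean of the first two entries if $\beta\le1/3$, and of the last two otherwise. It therefore bounds the minimum. Definition (2) gives $\beta\lambda_\mu\le\lambda_\gamma+\kappa\lambda_\alpha$, so
$$\mathbb E|\Delta_j|\le\frac{4BC_S}{\sqrt{1-\alpha^2}}\,\tau^\beta.$$
Moreover, (8) gives $\mathbb E|Y_\infty-Y_L|\le2BC_S\gamma^L\theta_L$.

Substitute these bounds into (6), and use (1), Theorem 2 and $\epsilon_n\le B(C_\mu^2\iota/n)^\beta$. This proves the error bound. The final assertion follows from $\beta\lambda_\mu\le\lambda_\gamma+\lambda_\alpha$. ∎

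### B.3 Proof of Theorem 4

Keep $\phi,\epsilon,f_1$ from B.2 and $\psi_a$ from A.2. Apply Lemma 2 to the measure $\psi_a\,d^b$ and use (4) with $j=1$. This gives
$$d^b|\psi_a|\le\frac3\alpha\,\mathbb E_{\rm tra}|f_1(O_0,a)|.$$
By (3), (3a) and (4b),
$$|d^eP\phi|\le\frac{3C_S}\alpha\sum_a\mathbb E_{\rm tra}|f_1(O_0,a)|\le\frac{3C_SC_A}\alpha\,\mathbb E_{\rm tra}|f_1(O_0,A_0)|\le\frac{3C_SC_A}\alpha\,\epsilon.$$
Also $|\nu\phi|=|\mathcal T_0\hat b_V|\le\epsilon$. The claim follows from (1) and Theorem 2. ∎

## C Proof of Section 6

Both proofs take their function classes from Example 2. Both use Le Cam's two-point bound: if two data laws are within total variation distance $1/2$, then under one of them any estimator errs by at least half the value gap with probability at least $1/4$.

Each construction has an action $\mathsf{reset}$, which $\pi^b$ plays at independent Bernoulli times. Cutting a trajectory after every reset divides it into *runs*.

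### C.1 Proof of Theorem 5

**First step: construction.** Let $k\ge2$ be the smallest even integer with $e^{-(\lambda_\mu+\lambda_\alpha)mk}\le1/(2n)$, and let $K=mk$.

A state $(j,x,z,y)$ consists of a depth $j\in\{0,\dots,K\}$, an integer tally $x$ with $|x|\le\lfloor j/m\rfloor$, and signs $z,y\in\{\pm1\}$. A depth $j<K$ is *active* if $m$ divides $j+1$. The observation is $(j,x,y,u)$. Here $u$ is a random sign, with mean $\alpha z$ at active depths and at depth $K$, and with mean zero elsewhere. The reward is $\mathbf 1\{j=K,\,z=1\}$. Initially $(j,x,z)=(0,0,1)$ and $y$ is uniform.

The actions are $+1$, $-1$ and $\mathsf{reset}$. The evaluation policy plays $u$. The behavior policy plays $u$ with probability $1/C_\mu$ and resets otherwise. The transitions are as follows.

- An action $a=\pm1$ redraws $y$ uniformly, adds $a$ to $x$ if $j$ is active, and replaces $j$ by $\min\{j+1,K\}$. In model 0 it preserves $z$. In model 1 it preserves $z$ too, except that $z$ is negated on a move from depth $K-1$ to depth $K$ with new tally zero.
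- A reset sets $y$ to the old value of $z$ and draws $(j,x,z)$ from $\bar d$. The law $\bar d$ is the discounted occupancy of $(j,x,z)$ under $\pi^e$ in model 0, started from $j=x=0$ with $z$ uniform.

Let $\varrho=\sqrt{(1+\alpha)/(1-\alpha)}$. At an active depth, the likelihood of $u$ is proportional to $\varrho^{zu}$. Hence
$$\bar d(z\mid j,x)\propto\varrho^{zx}. \tag{10}$$
In particular $z$ is uniform when $x=0$, so defining $\bar d$ through model 1 gives the same law.

**Second step: verify the conditions.** The behavior chain has a unique stationary law, and its kernel is invariant under negating $(x,z,y)$. Thus $z$ is uniform under $d^b$. Considering the event that the preceding action was a reset gives $d^b\ge\omega^{-1}\bar d\otimes\mathrm{Unif}\{\pm1\}$. Since $d^e\le2\bar d\otimes\mathrm{Unif}\{\pm1\}$, condition (3a) holds with $C_S=2\omega$.

Under $\pi^e$, the block $H_m$ discloses $(j,x,y)$. At a position determined by $j$, it also contains a sign with mean $\alpha z$. This binary channel sends signed masses $(\sigma_+,\sigma_-)$ to a measure of norm
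$$\max\{|\sigma_++\sigma_-|,\ \alpha|\sigma_+-\sigma_-|\}\ge\alpha(|\sigma_+|+|\sigma_-|).$$
Summing over $(j,x,y)$ proves (3b).

The value function $V_i$ of model $i$ does not depend on $y$. Let $y'$ be the $y$-coordinate of the next observation. Then
$$g_i(F_0)=\omega\,\mathbf 1\{A_0=\mathsf{reset}\}\,V_i(j,x,y')$$
is a future-dependent value function, bounded by $\omega/(1-\gamma)$. This proves part 1.

**Third step: compare the data laws.** Define the record of a run to be its observations, actions and rewards, with its first value of $y$ omitted and its last value of $z$ appended. Given the reset times, the records are independent. They determine the logged process, apart from the independent initial $y$ of a trajectory from $\nu$.

Consider a run started from $\bar d$. Every informative sign seen before depth $K$ is added to the tally if the run continues. So, by (10), the posterior of $z$ given the record so far stays proportional to $\varrho^{zx}$. When model 1 negates $z$, the tally is zero and this posterior is uniform. The negation therefore preserves the joint law of the past record and the state. Hence the record has the same law in both models. A stationary process is a concatenation of such runs, which proves part 2.

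In a trajectory from $\nu$, only the first run needs further attention. It can be coupled across the models unless it reaches depth $K$ with tally zero. That event has probability $C_\mu^{-K}p_k$, where
$$p_k=\binom{k}{k/2}2^{-k}(1-\alpha^2)^{k/2},\qquad\frac{e^{-\lambda_\alpha K}}{\sqrt{2k}}\le p_k\le e^{-\lambda_\alpha K}.$$
The total variation distance between the complete datasets is thus at most $ne^{-(\lambda_\mu+\lambda_\alpha)K}\le1/2$.

**Fourth step: compare the values.** The values satisfy $J_0-J_1=\gamma^Kp_k/(1-\gamma)$. Minimality of $k$ gives $e^{-(\lambda_\mu+\lambda_\alpha)(K-2m)}\ge1/(2n)$. Consequently,
$$e^{-(\lambda_\gamma+\lambda_\alpha)K}\ge\gamma^{2m}(1-\alpha^2)(2n)^{-\beta_1},\qquad k\le2+\log(2n)/\lambda_\mu.$$
Le Cam's bound proves part 3.

For the variant with full support, merge the actions $\pm1$ into one. At depths $j<K$, emit no sign $u$. At active depths, let the transition draw $u$ with mean $\alpha z$ and add it to the tally. The sign can then be read from the next observation, so the models are $(m+1,\alpha)$-observable. All other steps are unchanged. ∎

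We also verify the third consequence stated after Theorem 5. By part 2, $\mathcal T_Lg_1=0$ in model 0. Since $K\ge2$, the law of $F_0$ from $\nu$ is the same in both models. So (1) gives $d^e\mathcal T^Sg_1=(1-\gamma)(J_0-J_1)\ne0$ in model 0. The same argument applies with the models exchanged.

### C.2 Proof of Theorem 6

**First step: construction.** Let $K=\lceil1/(1-\gamma)\rceil$, $\bar\alpha=3\alpha\le1/2$ and $w=4/C_S\le1/2$. Taking $c_0$ large ensures $\gamma\ge1/2$.

The states are pairs $(j,z)$ with $0\le j\le3K$ and $z\in\{-1,0,1\}$. The initial state is $(0,1)$, and the reward is $\mathbf 1\{j=3K,\,z=1\}$. The observation is $(j,u,v)$, where $u$ and $v$ are conditionally independent signs with means $\bar\alpha z$ and $\bar\alpha z^2$. There are two actions.

- The action $\mathsf{go}$, which $\pi^e$ always plays, replaces $j$ by $\min\{j+1,3K\}$. If $K\le j<2K$, it also negates $z$ with probability $\eta$.
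- A reset draws $j$ from the depth marginal of $d^e$, which does not depend on $\eta$. Independently, it draws $z=-1,0,1$ with probabilities $w/2,\,1-w,\,w/2$.

The two models use $\eta_0=1/(4K)$ and $\eta_1=\eta_0+\Delta$, where $0<\Delta\le1/(4K)$ is chosen below.

**Second step: verify the conditions.** Resets give $d^b(j,\pm1)\ge(w/4)\,d^e(j)$, which proves (3a).

For a signed measure $\sigma$ at one depth, testing against $1$, $u$ and $v$ gives
$$\|\mathbb O\sigma\|_1\ge\max\{|\sigma_-+\sigma_0+\sigma_+|,\ \bar\alpha|\sigma_+-\sigma_-|,\ \bar\alpha|\sigma_++\sigma_-|\}\ge\frac{\bar\alpha}3\|\sigma\|_1.$$
Since the depth is observed, (4a) follows.

As $V(j,0)=0$, we can write $V(j,z)=e_jz+e_j'z^2$ with $|e_j|+|e_j'|\le1/(1-\gamma)$. Then $(e_ju+e_j'v)/\bar\alpha$ is a future-dependent value function, and the bound on $B$ holds.

**Third step: bound the divergence.** Extend each stationary segment back to the beginning of its first run. A segment of $s$ steps lies within its first $s$ runs. So the data are determined by $N$ runs and by offsets whose law does not depend on $\eta$. Given the reset times, the runs are independent. A run has length $l$ with probability $2^{-l}$, or $l2^{-l-1}$ if it is the first run of a stationary segment. Both are at most $l2^{-l}$.

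A run makes at most $K$ transitions that depend on $\eta$. By data processing, the Kullback–Leibler divergence for a run of any length is at most
$$\frac{K\Delta^2}{\eta_0(1-\eta_0)}\le8K^2\Delta^2.$$

Now let $l\le K$. A run of this length from $\nu$ makes no such transition. A run after a reset that makes one cannot reach depth $3K$, so its rewards are zero. Given its starting depth, its signs have the following density with respect to the uniform law:
$$p_\eta=1-w+w\prod_{i=1}^l(1+\bar\alpha v_i)\sum_{I\subset\{1,\dots,l\}}\bar\alpha^{|I|}\,M_I(\eta)\prod_{i\in I}u_i,\qquad M_I(\eta)=\mathbb E_\eta\Big[\prod_{i\in I}z_i\,\Big|\,z_1\ne0\Big].$$
By symmetry, $M_I$ does not depend on $\eta$ when $|I|\le1$. Coupling the negations gives $|M_I(\eta_1)-M_I(\eta_0)|\le2l\Delta$ for all $I$. Since $p_{\eta_0}\ge1/2$, Parseval's identity bounds the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, by
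$$2w^2(1+\bar\alpha^2)^l(2l\Delta)^2\sum_{|I|\ge2}\bar\alpha^{2|I|}\le8w^2\Delta^2\bar\alpha^4\,l^4(25/16)^l.$$

The series $\sum_ll^5(25/32)^l$ converges, and $\sum_{l>K}l2^{-l}=(K+2)2^{-K}$. The divergence between the data laws is therefore at most
$$cN\Delta^2\big(\alpha^4/C_S^2+K^32^{-K}\big)\le cN\Delta^2\alpha^4/C_S^2,$$
where we used $K\ge c_0\log(C_S/\alpha)$. Take $\Delta$ to be a small universal multiple of $\min\{1/K,\ C_S/(\alpha^2\sqrt N)\}$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

**Fourth step: compare the values.** The value is
$$J(\eta)=\frac{\gamma^{3K}}{1-\gamma}\cdot\frac{1+(1-2\eta)^K}2.$$
We have $\gamma^K\ge1/8$, and $(1-2\eta)^{K-1}\ge1/e$ for $\eta\le1/(2K)$. Hence $J(\eta_0)-J(\eta_1)\ge c\Delta/(1-\gamma)^2$. Le Cam's bound completes the proof. ∎

## D Auxiliary Lemmas

For a random vector $Z$, let $\Gamma(Z\mid\mathcal G)=\mathbb E[\|Z-Z'\|_1\mid\mathcal G]$, where $Z'$ is a conditionally independent copy of $Z$ given $\mathcal G$. The next proof uses two classical embeddings: the square root of the $\ell_1$ metric into Hilbert space, and Hilbert space into $L_1$.

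**Lemma 3.** Assume $(m,\alpha)$-observability with $0\le\alpha\le1$. Let $S$ have any law, let $G\sim\mathbb O_m(\cdot\mid S)$, and let $Z\in[0,1]^k$ be a function of $S$. Then
$$\mathbb E\,\Gamma(Z\mid G)^{1/2}\le\sqrt{1-\alpha^2}\;\Gamma(Z)^{1/2}.$$

*Proof.* We may assume $\Gamma(Z)>0$. Define $e(z)\in L_2(\{1,\dots,k\}\times[0,1])$ by $e(z)(i,t)=\mathbf 1\{t\le z_i\}$. Then $\|e(z)-e(z')\|^2=\|z-z'\|_1$. Center and rescale $e(Z)$ to obtain $h$ with $\mathbb Eh=0$ and $\mathbb E\|h\|^2=1$. It satisfies
$$\Gamma(Z\mid G)/\Gamma(Z)=\mathbb E[\|h\|^2\mid G]-\|\mathbb E[h\mid G]\|^2.$$

Set $\zeta=\big((1-\|h\|^2)/2,\ h\big)\in\mathbb R\oplus L_2$. Then $\mathbb E\zeta=0$, $\|\zeta\|=(1+\|h\|^2)/2$ and $\mathbb E\|\zeta\|=1$. Let $u=\mathbb E[\|\zeta\|\mid G]$ and $v=\|\mathbb E[\zeta\mid G]\|$. Expanding the squares gives
$$u^2-v^2=\Gamma(Z\mid G)/\Gamma(Z).$$

For any fixed vector $w$, the variable $\langle w,\zeta\rangle$ is a mean-zero function of $S$. Observability therefore gives
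$$\mathbb E\big|\langle w,\mathbb E[\zeta\mid G]\rangle\big|\ge\alpha\,\mathbb E|\langle w,\zeta\rangle|.$$
Average over a standard Gaussian $w$ in the range of a finite-rank orthogonal projection $\Pi$. This yields $\mathbb E\|\Pi\,\mathbb E[\zeta\mid G]\|\ge\alpha\,\mathbb E\|\Pi\zeta\|$. Letting $\Pi$ increase to the identity shows that $\mathbb Ev\ge\alpha$. Since $\mathbb Eu=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{(u-v)(u+v)}\le\sqrt{(1-\mathbb Ev)(1+\mathbb Ev)}\le\sqrt{1-\alpha^2}.\qquad∎$$

**Lemma 4.** Under the same assumption, run $\pi^e$ from any initial law. For $|\phi|\le B$, let $X_j=\mathbb E[\phi(S_j)\mid S_0,H_j]-\mathbb E[\phi(S_j)\mid H_j]$. Then
$$\mathbb E\big[\mathbb E[|X_j|\mid H_j]^{1/2}\big]\le\sqrt{2B}\,(1-\alpha^2)^{\lfloor j/m\rfloor/2}.$$

*Proof.* Let $U$ be a function of $S_0$ with finitely many values, and put $Z_t=(\Pr(U=i\mid H_t,S_t))_i$. Given $(H_t,S_t)$, the rest of the trajectory is independent of $S_0$. Hence $Z_{t+m}=\mathbb E[Z_t\mid H_{t+m},S_{t+m}]$. Convexity of the norm then gives
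$$\Gamma(Z_{t+m}\mid H_{t+m})\le\Gamma(Z_t\mid H_{t+m}).$$
Given $H_t$, the vector $Z_t$ is a function of $S_t$, and the next $m$ observation–action pairs are drawn from $\mathbb O_m(\cdot\mid S_t)$. Applying Lemma 3 conditionally on $H_t$,
$$\mathbb E\,\Gamma(Z_{t+m}\mid H_{t+m})^{1/2}\le\sqrt{1-\alpha^2}\;\mathbb E\,\Gamma(Z_t\mid H_t)^{1/2}.$$
Iterate from $t=j-m\lfloor j/m\rfloor$, where $\Gamma\le2$ because $Z_t$ is a probability vector. We obtain
$$\mathbb E\,\Gamma(Z_j\mid H_j)^{1/2}\le\sqrt2\,(1-\alpha^2)^{\lfloor j/m\rfloor/2}.$$

Let $X_j^U=\mathbb E[\phi(S_j)\mid U,H_j]-\mathbb E[\phi(S_j)\mid H_j]$. Then
$$\begin{aligned}\mathbb E[|X_j^U|\mid H_j]&=\sum_i\big|\mathrm{Cov}\big(\mathbf 1\{U=i\},\,\phi(S_j)\mid H_j\big)\big|\\
&\le B\,\mathbb E\big[\|Z_j-\mathbb E[Z_j\mid H_j]\|_1\mid H_j\big]\le B\,\Gamma(Z_j\mid H_j).\end{aligned}$$
This proves the claim with $X_j^U$ in place of $X_j$. Finally, let $U$ range over an increasing sequence of finite partitions that generates the Borel $\sigma$-field of $\mathcal S$. Martingale convergence gives $X_j^U\to X_j$ almost surely, and bounded convergence completes the proof. ∎
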